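# Comparing discriminant function coefficients when the dimension exceeds the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two normal populations with a common, unrestricted covariance matrix and the hypothesis that one discriminant function coefficient does not exceed another. An exact $t$-test exists when the dimension $p$ is at most $n-2$, where $n$ is the total sample size. We determine how much power a test of level $\alpha$ can have beyond this range. The best limiting power against an infinitely strong contrast is obtained exactly for all $n$ and $p$. It equals one if and only if $p<n$, and otherwise it is given by a stochastic representation in chi-square variables. If $p/n\to c>1$, the power envelope converges to
$$\Phi\Big(\sqrt{-\tfrac12\{\log(1-1/c)+1/c\}}-z_{1-\alpha}\Big)$$
at all alternatives beyond the local scale, however strong they are. For $p=2n$ and $\alpha=0.05$ this is $0.091$. We also derive the envelope under a lower bound on the eigenvalues of the covariance matrix. For a fixed separation, it rises from the above constant to one as the bound passes through the order $n^{-1/2}$.

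MSC: 62H15, 62H30, 62E15, 62E20, 60B20

## 1 Introduction

Discriminant analysis is often applied to data with more variables than observations. Besides classifying, the analyst usually wants to know which variables carry the largest weight. For two normal populations this is a question about the vector $a=\Sigma^{-1}(\mu_1-\mu_2)$.

Bodnar et al. (2017) gave an exact $t$-test of $a_i\le a_j$ and derived the distribution of the estimated coefficients for $p/n\to c<1$. A feature of their results is that the eigenvalues of $\Sigma$ are unrestricted, and the smallest may tend to zero. Their statistic cannot be computed once the pooled covariance matrix is singular. This leaves open whether the coefficients can then be compared by any test with the same guarantee.

Related questions have been studied for regression coefficients and partial correlations. Cai and Guo (2017) and Bradic et al. (2022) obtained rates for confidence intervals and tests, assuming eigenvalues bounded away from zero and infinity. Without that assumption, Eldan (2015) showed that estimating one entry of a precision matrix requires a sample size proportional to the dimension. Lundborg et al. (2022) proved that no test of Gaussian conditional independence has power above its size when the conditioning variable is infinite-dimensional. These last two papers are the closest to ours. Both give impossibility results, and to our knowledge the attainable power has not been determined, either for finite $p\ge n$ or for $p/n\to c\in(1,\infty)$.

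We find this power in both settings. It lies strictly between $\alpha$ and one, and it stops growing with the strength of the signal. We then show exactly how much a lower bound on the eigenvalues adds to it.

Several ingredients come from earlier work. Most powerful tests of a composite normal hypothesis against a point alternative go back to Lehmann and Stein (1948). Eldan (2015) used a covariance matrix with a random null direction, which leads to Wishart laws with consecutive degrees of freedom. Theorem 1 uses the argument by which Sugiura and Nagao (1968) proved the unbiasedness of modified likelihood ratio tests. The constant in the abstract is the formal value, at a spike equal to $-1$, of the envelope of Onatski et al. (2013) for sphericity tests. Second moments of spiked likelihood ratios are used as in Perry et al. (2018). In those two papers the spiked model is the alternative. Here it is only a small part of the null hypothesis, and the level has to be controlled over all the rest.

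Section 2.1 solves the problem of testing whether a covariance matrix is singular. Section 2.2 turns the solution into finite-sample results for the discriminant function coefficients. The asymptotic envelope is derived in Section 3. Its consequences are given in Section 3.1 and numerical values in Section 3.2.

## 2 Finite-sample properties of tests for the coefficients

We observe independent samples of sizes $n_1$ and $n_2$ from $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, where $\Sigma$ is positive definite. Let $n=n_1+n_2\ge3$, $p\ge2$ and $\lambda=1/n_1+1/n_2$. For a fixed vector $l\neq0$ we test
$$H_0:\ l^Ta\le0\qquad\text{against}\qquad H_1:\ l^Ta>0. \tag{1}$$
The choice $l=e_i-e_j$ compares two coefficients. A possibly randomized test $\phi$ has level $\alpha\in(0,1)$ if $E\phi\le\alpha$ for all $(\mu_1,\mu_2,\Sigma)$ in $H_0$. As in Bodnar et al. (2017), put
$$\Delta^2=(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2),\qquad \eta=\frac{l^Ta}{\sqrt{l^T\Sigma^{-1}l}},\qquad s=\Delta^2-\eta^2 .$$
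The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

After an orthogonal transformation of the observations, the data form an $n\times p$ matrix $X$ with independent normal rows of covariance $\Sigma$. The first row has an arbitrary mean, the second has mean $\theta=(\mu_1-\mu_2)/\sqrt\lambda$, and the others have mean zero. We write $g_0$ and $g$ for the first two coordinate vectors of $\mathbb R^n$.

A nonsingular affine change of variables with matrix $A$ preserves $l^Ta$ if $l$ is replaced by $Al$. When studying the power at a covariance matrix $\Sigma_0$, we therefore take $\Sigma_0=I$ and $l$ a positive multiple of $e_1$. Then $H_0$ reads $(\Sigma^{-1}\theta)_1\le0$. The following lemma is a restatement of the formula for the inverse of a partitioned matrix.

**Lemma 1.** *Let $X=(X_*,Z)$, where $X_*$ consists of some leading columns and has parameters $\theta_*,\Sigma_*$. Write the conditional law of $Z$ given $X_*$ as*
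$$Z=g_0\psi_0^T+g\psi^T+X_*C^T+Y\Gamma^{1/2},$$
*where $Y$ has independent standard normal entries, and let $\beta$ be the first column of $C$. Then $\Gamma^{-1}$ is a principal submatrix of $\Sigma^{-1}$, and*
$$(\Sigma^{-1}\theta)_1=(\Sigma_*^{-1}\theta_*)_1-\beta^T\Gamma^{-1}\psi. \tag{2}$$
*Every choice of $\psi_0,\psi,C$ and positive definite $\Gamma$ gives a member of the model.*

### 2.1 Stochastic representation for the best test of singularity

Let $1\le m<q$. For an $m\times q$ matrix $Z$ define
$$V(Z)=\log\det(ZZ^T/q)-\operatorname{tr}(ZZ^T/q)\in[-\infty,\infty).$$
For $j\ge m$ let
$$V_{m,j}=\sum_{i=1}^m\log\frac{\xi_i}{j}-\frac1j\sum_{i=0}^m\xi_i, \tag{3}$$
where $\xi_0\sim\chi^2_{m(m-1)/2}$ and $\xi_i\sim\chi^2_{j-i+1}$, $i=1,\dots,m$, are independent. Define $v_\alpha$ and $B_{m,q}(\alpha)$ by
$$\mathbb P(V_{m,q-1}\ge v_\alpha)=\alpha,\qquad B_{m,q}(\alpha)=\mathbb P(V_{m,q}\ge v_\alpha). \tag{4}$$

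Throughout, $Y$ denotes a standard normal matrix and $u$ an independent uniform unit vector in $\mathbb R^q$. Put
$$\Gamma_u=\frac q{q-1}(I-uu^T).$$
Let $\mathsf P$ be the law of $Y$ and $\mathsf Q$ the law of $Y\Gamma_u^{1/2}$.

**Theorem 1.** *Let the $m$ rows of $Z$ be independent $\mathcal N_q(0,\Gamma)$.*

*(a) The test $\{V(Z)\ge v_\alpha\}$ is most powerful at level $\alpha$ for $\mathsf Q$ against $\mathsf P$. Its power $B_{m,q}(\alpha)$ is continuous in $\alpha$ and lies in $(\alpha,1)$.*

*(b) Its rejection probability is at most $\alpha$ for every singular $\Gamma$. It is therefore most powerful for the hypothesis that $\Gamma$ is singular against $\Gamma=I$.*

*Proof.* (a) Both laws are invariant under right multiplication by orthogonal matrices. Their likelihood ratio is thus that of $G=ZZ^T$, whose law is $\mathcal W_m(q,I)$ under $\mathsf P$ and $\mathcal W_m(q-1,\frac q{q-1}I)$ under $\mathsf Q$. Dividing the Wishart densities gives
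$$\frac{d\mathsf P}{d\mathsf Q}\propto(\det G)^{1/2}e^{-\operatorname{tr}G/(2q)}\propto e^{V/2}. \tag{5}$$
By the Bartlett decomposition (Muirhead, 1982, Theorem 3.2.14), $V$ is distributed as $V_{m,q}$ under $\mathsf P$ and as $V_{m,q-1}$ under $\mathsf Q$. The ratio (5) is positive, finite and continuously distributed, so the Neyman–Pearson lemma gives (a).

(b) For singular $\Gamma$ we can write $G=Y_1\Lambda Y_1^T$, where $Y_1$ is an $m\times(q-1)$ standard normal matrix and $\Lambda\succeq0$. Factor $Y_1=SO$ with $S=(Y_1Y_1^T)^{1/2}$. The matrix $A=O\Lambda O^T$ is independent of $S$. Moreover, $G=SAS$ has the same trace and determinant as $A^{1/2}S^2A^{1/2}$, whose law given $A$ is $\mathcal W_m(q-1,A)$.

It suffices to show that each such law gives mass at most $\alpha$ to $\mathcal K=\{G:V\ge v_\alpha\}$. The mass is zero if $A$ is singular. Otherwise use the measure $d\mu=(\det G)^{-(m+1)/2}dG$, which is invariant under congruence. The $\mu$-density of $\mathcal W_m(q-1,\frac q{q-1}I)$ is
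$$f\propto e^{(q-1)V/2},$$
so $\mathcal K$ is an upper level set of $f$ and has finite $\mu$-measure. The mass in question equals $\int_{\mathcal K'}f\,d\mu$ for a congruent image $\mathcal K'$ of $\mathcal K$. Since $\mu(\mathcal K')=\mu(\mathcal K)$, it is at most $\int_{\mathcal K}f\,d\mu=\alpha$. ∎

The next lemma describes what happens when a vector is placed in the null direction.

**Lemma 2.** *For $v\in\mathbb R^m$ let $\mathsf Q_v$ be the law of $Y\Gamma_u^{1/2}+vu^T$. Then $v\mapsto\mathsf Q_v$ is continuous in total variation, and*
$$\frac{d\mathsf Q_v}{d\mathsf Q}=(1-v^TG^{-1}v)^{(q-m-2)/2}\exp\Big(\frac{q-1}{2q}|v|^2\Big)\mathbf 1\{v^TG^{-1}v<1\}. \tag{6}$$

*Proof.* The law $\mathsf Q_v$ is also invariant under right multiplication by orthogonal matrices. Since $\Gamma_uu=0$, the matrix $G$ is a $\mathcal W_m(q-1,\frac q{q-1}I)$ matrix translated by $vv^T$. This gives (6). Continuity follows because translation is continuous in $L^1$. ∎

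### 2.2 Power of tests for the population coefficients

Replacing $\mu_1$ by $\mu_1+tl$ and letting $t\to\infty$ sends $\eta$ to infinity and leaves $s$ unchanged. The best limiting power at $\Sigma_0$ is
$$\pi_\infty=\sup_\phi\ \inf_{\mu_1,\mu_2}\ \liminf_{t\to\infty}E_{\mu_1+tl,\,\mu_2,\,\Sigma_0}\,\phi,$$
where the supremum is over all tests of level $\alpha$ for (1).

**Theorem 2.** *(a) If $p\ge n+2$, every test of level $\alpha$ for (1) has power at most $B_{n,p-1}(\alpha)$ at every parameter value. The same holds for the hypothesis $l^Ta\le a_0$, for any real $a_0$.*

*(b) For every $\Sigma_0$,*
$$\pi_\infty=\begin{cases}1,&p\le n-1,\\ B_{n-2,\,p-1}(\alpha),&p\ge n.\end{cases}$$

*Proof.* Put $q=p-1$ and write $X=(x,Z)$. At the parameter value considered, $x$ has identity covariance and $Z=M+Y$, where only the first two rows of $M$ can be nonzero.

*Part (a).* Keep the law of $x$. With an independent $\zeta\sim\mathcal N_n(0,I)$, set
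$$Z_\epsilon^\pm=M+Y\Gamma_u^{1/2}+\{\epsilon^2\zeta\pm\epsilon(x+g)\}u^T,\qquad Z_0=M+Y\Gamma_u^{1/2}.$$
Given $u$, the matrix $(x,Z_\epsilon^\pm)$ follows the model of Lemma 1 with
$$\Gamma=\Gamma_u+\epsilon^4uu^T,\qquad\beta=\pm\epsilon u,\qquad\psi=M^Tg\pm\epsilon u.$$
Choose the sign so that $\pm u^TM^Tg\ge0$. By (2), $(\Sigma^{-1}\theta)_1\le\theta_1-\epsilon^{-2}$. For small $\epsilon$ the hypothesis therefore holds for all $u$ and $M$.

For either fixed sign, $(x,Z_\epsilon^\pm)\to(x,Z_0)$ almost surely as $\epsilon\to0$. The laws also converge in total variation, by Lemma 2 applied conditionally on $(x,\zeta)$. Approximating $\phi$ by a bounded continuous function in $L^1$ of the limit law, we obtain
$$E|\phi(x,Z_\epsilon^\pm)-\phi(x,Z_0)|\to0.$$
Adding the two expectations shows that this also holds for the random sign chosen above. Hence
$$E\phi(x,Z_0)\le\alpha. \tag{7}$$
The matrix $Z_0-M$ is independent of $x$ and has law $\mathsf Q$. Theorem 1(a) with $m=n$ proves (a).

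*Upper bound in (b).* Let $p\ge n$. Repeat the construction, now drawing the two nonzero rows of $M$ independently from $\mathcal N_q(0,3I-\Gamma_u)$. The first two rows of $Z_0$ are then $\mathcal N_q(0,3I)$ and are independent of $u,x,\zeta$ and the other rows. The total variation convergence persists: the first two rows undergo a vanishing shift, and Lemma 2 with $m=n-2$ applies to the others. Thus (7) holds again.

Under the alternative, draw the two rows of $M$ from $\mathcal N_q(0,2I)$. The resulting law differs from that of $(x,Z_0)$ only in the last $n-2$ rows of $Z$, which follow $\mathsf P$ instead of $\mathsf Q$. For every $t$, the power averaged over $M$ is therefore at most $B_{n-2,p-1}(\alpha)$. Fatou's lemma gives the same bound for $\pi_\infty$.

*Lower bound in (b).* Let $(y_1,y_2^T)$ be the second row of $X$, and partition $\theta$ and $\Sigma$ accordingly. Let $W$ consist of the last $n-2$ rows of $X$, and $W_2$ of the last $q$ columns of $W$. For $p\ge n$, fix $\alpha'<\alpha$ and $L>0$, and reject when
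$$V(W_2)\ge v_{\alpha'},\qquad\|W\|_F^2\le L,\qquad y_1>L'(1+|y_2|). \tag{8}$$
We show that this test has level $\alpha$ if $L'$ is large enough.

The variable $\|W\|_F^2$ is stochastically at least $\|\Sigma\|\chi^2_{n-2}$. Hence there is an $L_1$ such that the second condition has probability at most $\alpha$ whenever $\|\Sigma\|>L_1$.

The first condition defines a closed set, so its probability is upper semicontinuous in $\Sigma_{22}$. By Theorem 1(b), this probability is at most $\alpha'$ for singular $\Sigma_{22}$. By compactness there is an $\epsilon>0$ such that it is at most $\alpha$ whenever $\|\Sigma\|\le L_1$ and $\lambda_{\min}(\Sigma_{22})\le\epsilon$.

In the remaining case, $b=\Sigma_{22}^{-1}\Sigma_{21}$ satisfies $|b|\le L_1/\epsilon$. Under $H_0$, the variable $y_1-b^Ty_2$ is normal with nonpositive mean and variance at most $L_1$. If $L'\ge L_1/\epsilon$, the third condition forces it to exceed $L'$. This has probability at most $\alpha$ for large $L'$.

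At $\Sigma=I$ and any means, the probability of the third condition tends to one as $t\to\infty$. The limiting power is thus at least $B_{n-2,p-1}(\alpha')-\mathbb P(\chi^2_{(n-2)p}>L)$. Now let $\alpha'\uparrow\alpha$ and $L\to\infty$.

For $p\le n-1$, replace the first condition in (8) by $\lambda_{\min}(W_2^TW_2)\ge1/L$. This closed event has probability zero for singular $\Sigma_{22}$. Since $q\le n-2$, its probability at $\Sigma=I$ tends to one as $L\to\infty$. The same argument gives $\pi_\infty=1$. ∎

Part (a) gives a conclusion of the type of Gleser and Hwang (1987), with an explicit probability that is the same at all parameter values.

**Corollary 1.** *Let $p\ge n+2$. Any lower confidence bound for $l^Ta$ with coverage at least $1-\alpha$ equals $-\infty$ with probability at least $1-B_{n,p-1}(\alpha)$, at every parameter value.*

*Proof.* Apply Theorem 2(a) to the test that rejects when the bound exceeds $a_0$, and let $a_0\to-\infty$. ∎

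## 3 Power under large-dimensional asymptotics

We now let $p/n\to c\in(1,\infty)$ and consider a sequence of alternatives $(\mu_1,\mu_2,\Sigma_0)$. Their strength is measured by
$$r_n=\frac{\eta}{\sqrt{n\lambda+\Delta^2}}\in(0,1).$$
For $\varepsilon_n\in[0,1]$, let $\pi_n$ be the supremum of the power at this alternative over all tests of level $\alpha$ for
$$l^Ta\le0,\qquad\Sigma\succeq\varepsilon_n\Sigma_0. \tag{9}$$
The choice $\varepsilon_n=0$ gives (1). If $\Sigma_0=I$, then $\varepsilon_n$ is an assumed lower bound on the eigenvalues of $\Sigma$. We impose two conditions:

(A1) $\sqrt n\,r_n\to\infty$.

(A2) $\omega_n=\sqrt n\,\varepsilon_nr_n/(1-r_n)\to\omega\in[0,\infty]$.

Condition (A1) excludes only local alternatives. There is no further restriction on $n_1/n_2$, on the growth of $\Delta$, or on $\Sigma_0$. Define $\kappa_1,\kappa_2\ge0$ by
$$\kappa_1^2=-\frac12\Big\{\log\Big(1-\frac1c\Big)+\frac1c\Big\},\qquad\kappa_2^2=\frac{2\omega^2}{c-1}.$$

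**Lemma 3.** *Let $q/m\to c$ and $U_1=(V(Z)-EV_{m,q})/(2\kappa_1)$. Then $U_1$ converges in distribution to $\mathcal N(0,1)$ under $\mathsf P$ and to $\mathcal N(-\kappa_1,1)$ under $\mathsf Q$. Moreover,*
$$B_{m,q}(\alpha)\to\Phi(\kappa_1-z_{1-\alpha}),\qquad\log\frac{d\mathsf Q}{d\mathsf P}=-\kappa_1U_1-\frac{\kappa_1^2}2+o(1).$$

*Proof.* We use (3). For $\xi\sim\chi^2_j$ with $q-m\le j\le q$, the variable $\log\xi-\xi/q$ has variance $2(q-j)^2/(jq^2)+O(q^{-2})$ and fourth central moment $O(q^{-2})$. The centred term $\xi_0/q$ is asymptotically normal with variance $c^{-2}$. By Lyapunov's theorem, the centred variables $V_{m,q}$ and $V_{m,q-1}$ are asymptotically normal with variance
$$2\int_0^{1/c}\frac{t^2}{1-t}\,dt+c^{-2}=4\kappa_1^2.$$
The difference of their means telescopes to
$$E\log\chi^2_q-E\log\chi^2_{q-m}-m\log\frac q{q-1}\to2\kappa_1^2 .$$
This gives both limit laws and the limit of $B_{m,q}(\alpha)$. By (5), $\log(d\mathsf Q/d\mathsf P)+\kappa_1U_1$ is nonrandom. Integrating $d\mathsf Q/d\mathsf P$ over $\{|U_1|\le1\}$ and using the two limit laws shows that it tends to $-\kappa_1^2/2$. ∎

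**Theorem 3.** *Assume (A1) and (A2). Then*
$$\pi_n\to\Phi\Big(\sqrt{\kappa_1^2+\kappa_2^2}-z_{1-\alpha}\Big).$$
*The limit is the same if $l^Ta\le0$ is replaced by $l^Ta=0$ in (9).*

*Proof.* We prove the upper bound using only null parameters with $l^Ta=0$, and the lower bound with a test valid on all of (9). Since $\pi_n$ is nondecreasing in $\varepsilon_n$, it suffices to treat $\omega<\infty$.

Choose coordinates in which, under the alternative, $\Sigma_0=I$, the first row of $X$ has mean zero, and $\theta=\tau e_1+\varrho e_2$. Here $\tau=\eta/\sqrt\lambda$ and $\varrho^2=s/\lambda$. Write $X=(x_1,x_2,Z)$ and $q=p-2$, and put
$$k=\sqrt{1+\varrho^2/n},\qquad h=\tau/k,\qquad H=h+\sqrt{n+h^2}.$$
Then $r_n=h/\sqrt{n+h^2}$ and $hH=nr_n/(1-r_n)$. Consequently
$$h\to\infty,\qquad\varepsilon_nhH=\omega_n\sqrt n,\qquad\varepsilon_n\le\omega_n/h\to0. \tag{10}$$

*Step 1: a mixture of null distributions.* For the upper bound we may assume $\varepsilon_n>0$, by increasing $\varepsilon_n$ slightly without changing $\omega$. Keep the law of $(x_1,x_2)$ and define
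$$f=\sqrt{r_n}\Big(x_1-bx_2+k\sqrt{n+h^2}\,g\Big),\qquad b=\frac{\varrho H}{nk}.$$
This vector is normal with mean $\sqrt{r_n}(H/k)g$ and covariance $r_n(1+b^2)I$. Since $nb^2=H^2(1-k^{-2})$,
$$E|f|^2=r_n(H^2+n)=2hH,\qquad\operatorname{Var}|f|^2\le\frac4n(E|f|^2)^2 .$$

Define $\varepsilon'$ by $1/\varepsilon'=1/\varepsilon_n-1-r_n(1+b^2)$. We have $\varepsilon_nr_n(1+b^2)\le\varepsilon_nE|f|^2/n=2\omega_n/\sqrt n$, so $\varepsilon'/\varepsilon_n\to1$. With an independent $\zeta\sim\mathcal N_n(0,I)$, set
$$Z=Y\Gamma_u^{1/2}+\sqrt{\varepsilon'}\,(f+\zeta)u^T. \tag{11}$$
Given $u$, formula (2) yields $(\Sigma^{-1}\theta)_1=\tau-r_nk\sqrt{n+h^2}=0$. The quadratic form of $\Sigma^{-1}$ at a point $(t_1,t_2,z)$ is
$$t_1^2+t_2^2+\frac{q-1}q|(I-uu^T)z|^2+\Big(\frac{u^Tz}{\sqrt{\varepsilon'}}-\sqrt{r_n}\,(t_1-bt_2)\Big)^2 .$$
Hence $\|\Sigma^{-1}\|\le1+1/\varepsilon'+r_n(1+b^2)=1/\varepsilon_n$, and (11) is a mixture of distributions satisfying (9).

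The vector $v=\sqrt{\varepsilon'}f$ satisfies $|v|^2/\sqrt n\to2\omega$ in probability. In Steps 2 and 3 we condition on $(x_1,x_2)$, so it is enough to consider nonrandom $v$ with this property.

*Step 2: the term $\zeta$ in (11) is negligible.* Divide $Z$ by $\sqrt{q/(q-1)}$, which changes $v$ and $\varepsilon'$ by factors tending to one. For $0<t<1$, consider independent rows $\mathcal N_q(v_iu,I-tuu^T)$, $i=1,\dots,n$. Let $\mathcal L_t$ be the $\mathsf P$-density of their mixture over $u$. If $\rho$ is the inner product of two independent copies of $u$, a bivariate Gaussian integral in each row gives
$$E_{\mathsf P}\,\mathcal L_t\mathcal L_{t'}=E\left[(1-tt'\rho^2)^{-n/2}\exp\Big(|v|^2\,\frac{\rho-(t+t')\rho^2/2}{1-tt'\rho^2}\Big)\right].$$

The fraction in the exponent is at most $\rho/(1+\sqrt{tt'}\rho)\le\rho$. The density of $\rho$ is proportional to $(1-\rho^2)^{(q-3)/2}$. After the substitution $\rho=x/\sqrt q$, the integrand is therefore bounded by
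$$C\exp\Big(-\frac{q-n-3}{2q}x^2+C|x|\Big).$$
Because $c>1$, dominated convergence applies. For any sequences $t,t'\to1$, the expectation tends to the same finite number $E\exp\{N^2/(2c)+2\omega N/\sqrt c\}$, where $N$ is standard normal. It follows that $E_{\mathsf P}(\mathcal L_t-\mathcal L_{t'})^2\to0$.

Let $t$ correspond to (11). By Lemma 2, $t'$ can be taken so close to one that the corresponding law, on the original scale, is within $1/n$ of $\mathsf Q_v$. Thus the total variation distance between the law of (11) and $\mathsf Q_v$ tends to zero.

*Step 3: the upper bound.* Rotate $v$ onto the last coordinate axis. Under $\mathsf P$ we then have $v^TG^{-1}v=|v|^2/\xi_n$, where $\xi_n\sim\chi^2_d$ is the last Bartlett variable in (3) and $d=q-n+1$. Put $U_2=(\xi_n-d)/\sqrt{2d}$. Expanding the logarithm of (6), with $|v|^2=O(\sqrt n)$, gives
$$\log\frac{d\mathsf Q_v}{d\mathsf Q}=\frac{|v|^2}{\sqrt{2d}}U_2-\frac{|v|^4}{4d}+o_P(1)=\kappa_2U_2-\frac{\kappa_2^2}2+o_P(1).$$
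The contribution of $\xi_n$ to $V$ has vanishing variance, so $U_1$ and $U_2$ are asymptotically independent. By Lemma 3, $\log(d\mathsf Q_v/d\mathsf P)$ converges under $\mathsf P$ to $\mathcal N(-D^2/2,D^2)$, where $D^2=\kappa_1^2+\kappa_2^2$. Steps 1 and 2 and the Neyman–Pearson lemma now give
$$\limsup\pi_n\le\Phi(D-z_{1-\alpha}).$$

*Step 4: construction of a test.* Let $\tilde x$ and $\tilde g$ be the residuals of $x_1$ and $g$ after projection on the span of $g_0,x_2$. Let $\hat r$ be the cosine of the angle between them, and put
$$T_0=\sqrt{n-3}\,\hat r/\sqrt{1-\hat r^2}.$$
Let $w$ be the unit vector in the direction of $\tilde x/|\tilde x|+\tilde g/|\tilde g|$, and put $z=Z^Tw$.

Let $m=n-4$. Let $W$ be the $m\times q$ matrix of coordinates of the columns of $Z$ in an orthonormal basis of the orthogonal complement of $g_0,g,x_1,x_2$. Denote the projection on the row space of $W$ by $\Pi$. From now on,
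$$d=q-m,\qquad U_1=\frac{V(W)-EV_{m,q}}{2\kappa_1},\qquad U_2=\frac{|(I-\Pi)z|^2-d}{\sqrt{2d}}.$$

Fix $0<\delta<\min(\alpha,1/2)$ and $L>0$. Put $\kappa_2'=(1-2\delta)^2\kappa_2$ and $D'^2=\kappa_1^2+\kappa_2'^2$. The rejection region $\mathcal R$ is defined by
$$T_0\ge(1-\delta)h,\quad U_1\ge-L,\quad\big|\|W\|_F^2/m-q\big|\le L,\quad|z|^2\le q+L\sqrt n, \tag{12}$$
$$\kappa_1U_1-\kappa_2'U_2\ge D'z_{1-\alpha+\delta}-D'^2. \tag{13}$$

At an arbitrary parameter value, let $\vartheta$ be the coefficient of $g$ and $\sigma^2$ the error variance in the regression of $x_1$ on $g_0,g,x_2$. Then
$$T_0=\frac{\sqrt{n-3}\,J}{\sqrt\xi},\qquad|\tilde x|^2=\sigma^2(J^2+\xi),\qquad\hat r|\tilde x|=\sigma J.$$
Here, given $x_2$, the variables $J\sim\mathcal N(h',1)$ and $\xi\sim\chi^2_{n-3}$ are independent, and $h'=|\tilde g|\vartheta/\sigma$.

Apply Lemma 1 with $X_*=(x_1,x_2)$. Given $X_*$, the rows of $W$ are independent $\mathcal N_q(0,\Gamma)$, and independently of them
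$$z\sim\mathcal N_q(\nu,\Gamma),\qquad\nu=\sqrt{\frac{1+\hat r}2}\,\big(|\tilde x|\beta+|\tilde g|\psi\big).$$

Under the alternative, $\nu=0$, $\Gamma=I$, $\vartheta=\tau$ and $\sigma=1$. Also $|\tilde g|^{-2}$ is distributed as $1+\chi_1^2(\varrho^2)/\chi^2_{n-2}$, so $k|\tilde g|\to1$ and $T_0/h\to1$ in probability. For large $L$, the conditions (12) thus eventually hold with probability at least $1-\delta$. The variables $U_1,U_2$ are independent and asymptotically standard normal. The limiting power is therefore at least
$$\Phi(D'-z_{1-\alpha+\delta})-\delta. \tag{14}$$

It remains to show that the test has level $\alpha$ for all large $n$. Suppose not. Then $\mathbb P(\mathcal R)>\alpha$ along a subsequence of parameters satisfying (9). We work along this subsequence.

*Step 5: $\Gamma$ stays close to the identity.* The statistics are invariant under rotations of the variables in $Z$. We may thus write $\Gamma=I+\Theta$, with $\Theta=\operatorname{diag}(t_1,\dots,t_q)$ and $t_1$ the smallest entry.

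Write $W=Y\Gamma^{1/2}$ and $Y=(YY^T)^{1/2}O$. Put $K=O^TO$, $A=O\Theta O^T$ and $F(x)=\log(1+x)-x$. With $Y_j$ denoting the columns of $Y$,
$$V(W)=V(Y)+\operatorname{tr}F(A)+\sum_jt_j\big(K_{jj}-|Y_j|^2/q\big). \tag{15}$$

The matrix $K$ is a uniform projection of rank $m$. Its diagonal entries are exchangeable, with constant sum, mean $m/q$ and variance $O(1/q)$. Also $EK_{12}^2=O(1/q)$. Hence $\operatorname{tr}A=\sum_jt_jK_{jj}$ has mean $(m/q)\operatorname{tr}\Theta$ and variance $O(\|\Theta\|_F^2/q)$. The last sum in (15) has mean zero and variance of the same order.

Consider for the moment $\|\Theta\|_F=R$ with $R$ fixed. Then
$$E\|A\|_F^2=\sum_{i,j}t_it_jEK_{ij}^2\ge(EK_{11}^2-EK_{12}^2)R^2=R^2/c^2+o(1).$$
A function on $SO(q)$ that is $1$-Lipschitz for the Frobenius norm has variance $O(1/q)$ under Haar measure (Meckes, 2019, Theorem 5.17). Since $\|A\|_F$ is $2R$-Lipschitz in $O$, we get $\|A\|_F\ge R/c-o_P(1)$. Using $F(x)\le-x^2/\{2(1+|x|)\}$ in (15), we obtain
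$$V(W)-V(Y)\le-\frac{(R/c)^2}{2(1+R/c)}+o_P(1).$$

For fixed $Y$, $V(W)$ is concave in $\Theta$. Applying the bound to $R\Theta/\|\Theta\|_F$ therefore extends it to all $\Theta$ with $\|\Theta\|_F\ge R$. If $\|\Theta\|_F$ were unbounded, $U_1$ would tend to $-\infty$ in probability along a further subsequence. This contradicts (12) and $\mathbb P(\mathcal R)>\alpha$, so $\|\Theta\|_F=O(1)$.

Now $\|W\|_F^2/m$ has mean $q+\operatorname{tr}\Theta$ and bounded variance. By (12), $\operatorname{tr}\Theta=O(1)$ as well. Given $X_*$, the variable $|z|^2$ has mean $q+|\nu|^2+O(1)$ and variance $O(n+|\nu|^2)$. Chebyshev's inequality and (12) give
$$|\nu|^2=O_P(\sqrt n)\quad\text{on }\mathcal R. \tag{16}$$

*Step 6: $\Gamma$ is nearly singular, which lowers $U_1$.* By (2), the null hypothesis gives $\beta^T\Gamma^{-1}\psi\ge\vartheta/\sigma^2$. The inequality $|x+y|^2\ge4x^Ty$ then yields
$$\nu^T\Gamma^{-1}\nu\ge2(1+\hat r)|\tilde x||\tilde g|\,\vartheta/\sigma^2=2h'\big(J+\sqrt{J^2+\xi}\big).$$
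We have $J-h'=O_P(1)$, $\xi/n\to1$ in probability and $h\to\infty$. On $\mathcal R$, outside an event of vanishing probability, both $J$ and $h'$ therefore exceed $(1-2\delta)h$, and
$$\nu^T\Gamma^{-1}\nu\ge2(1-2\delta)^2hH. \tag{17}$$
Since $hH/\sqrt n\to\infty$, (16) and (17) force $\lambda_{\min}(\Gamma)\to0$. In other words, $t_1\to-1$.

Let $o_1=Oe_1/|Oe_1|$. Because $\sum_j|t_j|=O(\sqrt q)$,
$$o_1^TAo_1=t_1K_{11}+\sum_{j>1}t_jK_{1j}^2/K_{11}=-1/c+o_P(1).$$
The function $F$ is nonpositive and concave, so
$$\operatorname{tr}F(A)\le o_1^TF(A)o_1\le F(o_1^TAo_1)=-2\kappa_1^2+o_P(1).$$
With $N_1=(V(Y)-EV_{m,q})/(2\kappa_1)$, (15) becomes
$$U_1\le N_1-\kappa_1+o_P(1). \tag{18}$$

*Step 7: the eigenvalue bound raises $U_2$.* All estimates in this step are on $\mathcal R$. From $U_1\ge-L$ and (15) we have $\operatorname{tr}F(A)\ge-O_P(1)$. Since $F(x)\to-\infty$ as $x\downarrow-1$, it follows that $\|(I+A)^{-1}\|=O_P(1)$.

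The projection is $\Pi=\Gamma^{1/2}O^T(I+A)^{-1}O\Gamma^{1/2}$. Therefore
$$\operatorname{tr}(\Pi\Theta)=\operatorname{tr}A+\operatorname{tr}\{(I+A)^{-1}O\Theta(I-K)\Theta O^T\}=O_P(1).$$
Given $W$ and $X_*$, we can write
$$|(I-\Pi)(z-\nu)|^2=\sum_{i=1}^d(1+b_i)\zeta_i^2$$
with independent standard normal $\zeta_i$. Here $\sum b_i^2\le\|\Theta\|_F^2$ and $\sum b_i=\operatorname{tr}\Theta-\operatorname{tr}(\Pi\Theta)=O_P(1)$. The cross term between $(I-\Pi)\nu$ and $z-\nu$ is $O_P(n^{1/4})$ by (16). Thus
$$U_2=N_2+\frac{|(I-\Pi)\nu|^2}{\sqrt{2d}}+o_P(1),\qquad N_2=\frac{\sum\zeta_i^2-d}{\sqrt{2d}},$$
where $N_2$ is independent of $N_1$.

Put $y=\Gamma^{-1}\nu$ and $S=\nu^T\Gamma^{-1}\nu$. By (9) and Lemma 1, $\Gamma\succeq\varepsilon_nI$, so $\varepsilon_n|y|^2\le S$. The formula for $\Pi$ gives $|\Pi y|^2\le\|(I+A)^{-1}\|S$. We insert these bounds in
$$S=y^T\nu\le|y|\,|(I-\Pi)\nu|+|\Pi y|\,|\nu|$$
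and obtain
$$|(I-\Pi)\nu|\ge\sqrt{\varepsilon_n}\,\big(\sqrt S-O_P(n^{1/4})\big).$$
By (10) and (17), $|(I-\Pi)\nu|^2\ge2(1-2\delta)^2\omega\sqrt n-o_P(\sqrt n)$. Since $d/n\to c-1$,
$$U_2\ge N_2+\kappa_2'-o_P(1). \tag{19}$$

Combining (13), (18) and (19), we find that on $\mathcal R$
$$\kappa_1N_1-\kappa_2'N_2\ge D'z_{1-\alpha+\delta}-o_P(1).$$
The left side is asymptotically $\mathcal N(0,D'^2)$. Hence $\limsup\mathbb P(\mathcal R)\le\alpha-\delta$, a contradiction. The test therefore has level $\alpha$ for all large $n$. Letting $\delta\to0$ in (14) completes the proof. ∎

### 3.1 The role of the dimension and of the eigenvalues

With no assumption on the eigenvalues, the envelope can be given for all values of $c$.

**Corollary 2.** *Assume (A1), $\varepsilon_n=0$ and $p/n\to c\in[0,\infty]$. Then*
$$\pi_n\to\begin{cases}1,&c\le1,\\ \Phi(\kappa_1-z_{1-\alpha}),&1<c<\infty,\\ \alpha,&c=\infty.\end{cases}$$

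*Proof.* The middle case is Theorem 3 with $\omega=0$.

Let $c<1$. By Theorem 2 of Bodnar et al. (2017), their statistic is a mixture of noncentral $t_{n-p-1}$ variables with noncentrality
$$\tau\{1+\chi^2_{p-1}(\varrho^2)/\chi^2_{n-p}\}^{-1/2}=h\sqrt{1-c}\,(1+o_P(1)).$$
Their test is therefore consistent.

For $c=1$, discard rows of $X$ with mean zero so that the ratio of columns to rows tends to some $c'>1$. This changes $h$ by a bounded factor. Apply Theorem 3 and let $c'\downarrow1$.

For $c=\infty$, note that $B_{m,q}(\alpha)$ is nondecreasing in $m$, because a test may ignore rows. Apply Theorem 2(a) and Lemma 3 with $m\sim p/c'$, and let $c'\to\infty$. The constant test gives $\pi_n\ge\alpha$. ∎

Theorem 3 also shows how weak an eigenvalue assumption can be and still help. If $n_1=n_2$ and $\eta>0$ and $\Delta$ are fixed, then
$$\omega_n=\sqrt n\,\varepsilon_n\,\frac{\eta}{\sqrt{4+\Delta^2}-\eta}.$$
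For $1<c<\infty$, a consistent test thus exists if and only if $\sqrt n\,\varepsilon_n\to\infty$. A bound $\varepsilon_n=o(n^{-1/2})$ gives asymptotically the same power as no bound at all.

### 3.2 Numerical values

The table evaluates the limit in Corollary 2 for $\alpha=0.05$. The corresponding finite-sample values in Theorem 2 can be computed from (3) and (4), without generating any matrices.

| $c$ | 1.01 | 1.1 | 1.25 | 1.5 | 2 | 5 |
|---|---|---|---|---|---|---|
| $\kappa_1$ | 1.346 | 0.863 | 0.636 | 0.465 | 0.311 | 0.108 |
| largest power | 0.383 | 0.217 | 0.157 | 0.119 | 0.091 | 0.062 |

With ten percent more variables than observations, no valid test has limiting power above $0.22$, however far apart the groups are.

The upper bounds apply to all tests. The tests that attain them are valid on the whole null hypothesis, but they are tuned to $\Sigma_0$ and, in Theorem 3, also to the means. Their role is to show that the bounds cannot be lowered. For local alternatives, where (A1) fails, Theorem 2(a) still bounds the power, but we have not determined the exact envelope.
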